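# A Sharp Lower Bound for Fully Recursive Relative Regression with Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive kernel estimator of the relative-error regression proposed by Slaoui (2019) stores two numbers at each target curve. We determine what is lost by storing only the estimate. For given bandwidths, we consider all measurable, possibly randomized, updates that are scale equivariant and ignore observations outside the kernel window. Suppose that such an estimator keeps the usual convergence rate throughout an open model of smooth response laws that are constant near the target curve. We prove that a single Robbins–Monro recursion with harmonic stepsize then has no larger asymptotic risk at every law of the model. Hence no such estimator keeps the rate for all these laws, even when the covariate distribution is known. If that distribution is known and the minimal mean squared relative error is known only to be below $\rho$, the minimax inflation of the asymptotic risk is exactly $(2-\rho)^2/\{4(1-\rho)\}$. The lower bound holds for general scale M-functionals. Among them, the loss can be avoided only for multiples of power means.

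*Key words:* Asymptotic efficiency, Equivariance, Functional data analysis, Mean squared relative error, Stochastic approximation algorithm.

*2020 MSC:* Primary: 62G08, 62L20. Secondary: 62G20.

## 1. Introduction

Kernel smoothing is a standard way to predict a real response from a curve [4]. When the curves arrive as a stream, one wants an estimator that can be updated without returning to the past data. This paper asks how little such an estimator can remember.

Let $(\mathcal X_n,Y_n)$ be independent copies of $(\mathcal X,Y)$, where $Y>0$ and $\mathcal X$ lies in a semi-normed space $\mathcal E$. Write $g_l(x)=\mathrm E[Y^{-l}\mid\mathcal X=x]$. At a curve $\chi$, the predictor that minimizes the Mean Squared Relative Error (MSRE) is $r(\chi)=g_1(\chi)/g_2(\chi)$; see Park and Stefanski [14]. Demongeot et al. [2] studied its kernel estimator. Slaoui [21] introduced the recursive version $\hat r_n=\hat m_{n,1}/\hat m_{n,2}$, where

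$$\hat m_{n,l}=(1-\gamma_n)\hat m_{n-1,l}+\gamma_nh_n^{-1}K\left(\frac{\|\chi-\mathcal X_n\|}{h_n}\right)Y_n^{-l},\qquad l\in\{1,2\}.$$

Put $I_n=\mathbb 1\{\|\chi-\mathcal X_n\|\le h_n\}$. The uniform kernel and the variance-minimizing stepsize $\gamma_n=h_n/\sum_{k\le n}h_k$ of [21, Example 3] give

$$\hat r_n=\frac{\sum_{k\le n}I_kY_k^{-1}}{\sum_{k\le n}I_kY_k^{-2}},\qquad 0/0:=1. \tag{1}$$

This estimator is not a function of $\hat r_{n-1}$ and the new observation: a second number must be kept. We call an estimator *fully recursive* when it keeps only its current value. For the conditional mean with a known covariate distribution, this restriction costs nothing. We show that for the relative regression it has a cost, which we compute exactly.

The classical fully recursive estimators are those of Robbins and Monro [18]. Their asymptotic variance depends on an unknown slope [3, 20], which can be handled by storing a slope estimate [23] or an average of the iterates [15]. Martin and Masreliez [11] optimized robust location recursions of this type. In kernel regression, the estimator of Révész [17] needs a lower bound on the design density. Mokkadem et al. [12] found the same difficulty for regularly varying stepsizes and removed it by averaging.

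The closest lower bound that we know is due to Ge et al. [5]. For least squares with condition number $\kappa$, they show that stochastic gradient descent loses a factor of order at least $\kappa/\log\kappa$ infinitely often, for any stepsizes below a stability threshold. Kornowski and Shamir [10] obtain a related obstruction in convex optimization. These results concern other models, and they fix the form of the update so that only the stepsizes vary. The efficiency studies [7, 9] also concern prescribed families of kernel recursions, while [16] bounds the order of the memory needed to estimate a whole function.

Our first purpose is to prove a lower bound over *all* measurable updates that are scale equivariant and act inside the kernel window. Secondly, we attain it with an explicit estimator, simultaneously at every law of the model. Thirdly, we identify the regression functionals for which one stored number is enough.

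Section 2 states the main results and Section 3 draws their consequences. Section 4 concludes, and the proofs are in Appendix A.

## 2. Assumptions and main results

The curve $\chi$ and the bandwidths $(h_n)$ are fixed throughout. Let $(\omega_n)$ be independent uniform variables, independent of the data.

**Definition 1.** *An estimator $(\bar r_n)$ is* fully recursive *if $\bar r_0>0$ is non-random and*

$$\bar r_n=\begin{cases}\Phi_n(\bar r_{n-1},Y_n,\mathcal X_n,\omega_n)&\text{if }I_n=1,\\ \bar r_{n-1}&\text{if }I_n=0,\end{cases}$$

*where each $\Phi_n$ is positive and measurable, and $\Phi_n(ar,ay,x,\omega)=a\Phi_n(r,y,x,\omega)$ for all $a>0$.*

The last condition says that the update does not depend on the unit of the response. Some restriction of this kind is needed, since an unrestricted measurable map can hide other statistics in the remote digits of the estimate. The definition allows arbitrary stepsizes, time-varying kernels supported in $[0,1]$, and discontinuous transformations of the relative residual.

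We treat a general target. Let $\varphi:\mathbb R\to\mathbb R$ be measurable and locally bounded, and define $r=r(\chi)$ by

$$\mathrm E[\varphi(\log Y-\log r)\mid\mathcal X=\chi]=0 .$$

The relative regression corresponds to $\varphi(u)=e^{-u}-e^{-2u}$.

Let $\mu$ be a known probability measure on $\mathcal E$ and $B(\chi,h)$ the closed ball of radius $h$. Set

$$F_n=\mu\{B(\chi,h_n)\},\qquad N_n=F_1+\dots+F_n .$$

We use the following assumptions.

**(A1)** $h_n\le h_0$, $h_n\to0$, $0<F_n\le F_0\le1/2$, $F_n\to0$ and $N_n\to\infty$. On $B(\chi,h_0)$, the law of $\mathcal X$ equals $f\mu$ for a constant $f\in(0,1]$.

**(A2)** The functions $g_1,\dots,g_4$ are continuous at $\chi$. The conditional laws of $Y^{-4}$ given $\mathcal X=x$, $x\in B(\chi,h_0)$, are uniformly integrable. Moreover, $\sup_{x\in B(\chi,h_n)}|r(x)-r(\chi)|=o(N_n^{-1/2})$.

**(A3)** (i) For $x\in B(\chi,h_0)$, $\log Y$ has a conditional density $p$ that does not depend on $x$. This density is positive and $C^2$, with $\int p'^2/p<\infty$ and $\int|p''|<\infty$.

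(ii) Every translate of $\varphi$ belongs to $L^2(p)$, and $\int\varphi(u-\theta)p(u)\,du=0$ has a unique root $\theta=\log r$. With $q=p(\cdot+\theta)$, we have $\lambda:=-\int\varphi q'>0$.

Assumption (A1) requires no regular variation, so exponentially small ball probabilities are allowed. A known design corresponds to $f=1$. Assumption (A2) includes undersmoothing and is used only for the upper bound. Assumption (A3) is used for the lower bound, which therefore holds even when there is no smoothing bias.

Under (A3), put

$$\sigma^2=\int\varphi^2q,\qquad V=\sigma^2/\lambda^2,\qquad \Lambda=f\lambda .$$

For the relative regression, (A3)(ii) amounts to $g_4(\chi)<\infty$, and (A3) implies (A2). Integration by parts then gives, with all functions evaluated at $\chi$,

$$\lambda=g_1^2/g_2,\qquad \sigma^2=r^2g_2-2r^3g_3+r^4g_4. \tag{2}$$

Under (A2) we take (2) as the definition of $\lambda$ and $\sigma^2$. Note that $1-\lambda=\mathrm E[(1-r/Y)^2\mid\mathcal X=\chi]$ is the minimal MSRE.

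For $c>0$, define a fully recursive estimator by

$$\bar r^{\,c}_n=\bar r^{\,c}_{n-1}\,\frac{N_n+cI_nW_n}{N_n+cI_nW_n^2},\qquad W_n=\frac{\bar r^{\,c}_{n-1}}{Y_n}. \tag{3}$$

This is the update of (1), with the stored denominator replaced by $N_n/\{c(\bar r^{\,c}_{n-1})^2\}$. It is also a Robbins–Monro step of size $c/N_n$ in implicit form [22]. Its analysis uses standard methods.

**Proposition 1** (Weak convergence). *For the relative regression, let (A1) and (A2) hold. Then*

$$\sqrt{fN_n}\left(\frac{\hat r_n}{r}-1\right)\xrightarrow{\mathcal D}\mathcal N(0,V).$$

*If $2c\Lambda>1$, then, from any starting value,*

$$\sqrt{fN_n}\left(\frac{\bar r^{\,c}_n}{r}-1\right)\xrightarrow{\mathcal D}\mathcal N\left(0,\frac{(c\Lambda)^2}{2c\Lambda-1}\,V\right).$$

The coefficients $-2$ and $1$ in (2) correct the coefficients $-4$ and $3$ printed in the variance constant of [21]. No result of that paper is used in our proofs.

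Under (A1) and (A3), the behavior of a fully recursive estimator depends only on the pair $P=(f,p)$.

**Definition 2.** *A* model *is a nonempty set $\mathcal M$ of such pairs. It is* open *if, for each $(f,p)\in\mathcal M$ and each $\beta\in C_c^\infty(\mathbb R)$ with $\int\beta=0$, the pairs $(f,p+\eta\beta)$ and $(f,p(\cdot+\eta))$ belong to $\mathcal M$ for all sufficiently small $|\eta|$.*

We measure performance by the normalized asymptotic risk

$$\mathcal R(\bar r,P)=\frac1V\lim_{A\to\infty}\limsup_{n\to\infty}\mathrm E\min\left\{fN_n\left(\frac{\bar r_n}{r}-1\right)^2,A\right\}.$$

The estimator (1) has risk $1$. A lower bound on $\mathcal R$ also applies without the truncation. If $\mathcal R$ is finite, then $\sqrt{N_n}(\bar r_n-r)$ is bounded in probability.

**Theorem 1** (Lower bound). *Let $\mathcal M$ be an open model satisfying (A1) and (A3). Let $(\bar r_n)$ be fully recursive, and suppose that $\sqrt{N_n}(\bar r_n-r)$ is bounded in probability under each $P\in\mathcal M$. Then there is a single constant $c\in(0,\infty)$ such that, for every $P\in\mathcal M$,*

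$$2c\Lambda(P)>1\qquad\text{and}\qquad \mathcal R(\bar r,P)\ge\frac{\{c\Lambda(P)\}^2}{2c\Lambda(P)-1}.$$

*In particular, for the relative regression, $\mathcal R(\bar r,P)\ge\mathcal R(\bar r^{\,c},P)$ for every $P\in\mathcal M$.*

Thus the familiar stepsize condition $2c\Lambda>1$ constrains even rules that have no stepsize. No uniformity in $P$ and no limit distribution are assumed.

**Remark 1.** Equivariance does not prevent temporary storage. A rule may multiply its estimate by a huge factor, read that factor from the next relative residual, and return later. The update can therefore not simply be linearized. We work instead with conditional expectations of future estimates, which equivariance makes smooth however irregular the update is.

## 3. Applications

### 3.1. Relative regression

Let $\mathcal P$ be the set of densities satisfying (A3). For $\rho\in(0,1)$ and $f_0\in(0,1]$, let

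$$\mathcal M(\rho,f_0)=\{(f,p):f_0\le f\le1,\ p\in\mathcal P,\ 1-\lambda<\rho\}.$$

**Corollary 1.** *For the relative regression, let (A1) hold.*

1. *Even when $f=1$, for every fully recursive estimator there is $p\in\mathcal P$ under which $\sqrt{N_n}(\bar r_n-r)$ is not bounded in probability.*
2. *With $\kappa=1/\{f_0(1-\rho)\}$,*
$$\min_{\bar r}\ \sup_{P\in\mathcal M(\rho,f_0)}\mathcal R(\bar r,P)=\frac{(1+\kappa)^2}{4\kappa}.$$
*The minimum is over all fully recursive estimators, and (3) attains it with $c=(1+\kappa)/2$.*

The value is the Kantorovich constant. For a known design it equals $(2-\rho)^2/\{4(1-\rho)\}$, which is $1.125$ at $\rho=0.5$, $3.025$ at $\rho=0.9$ and about $25.5$ at $\rho=0.99$. By Proposition 1, it is unchanged if we add to the model all laws satisfying (A1), (A2), $V>0$ and the same bounds on $f$ and $\lambda$.

### 3.2. Other regression functionals

**Example 1** (Conditional mean). For $\varphi(u)=e^u-1$ we have $\Lambda=f$. By Theorem 1, no fully recursive estimator has rate $N_n^{-1/2}$ for all $f\in(0,1]$ and all $p$ satisfying (A3). The need for a lower bound on the design density, met in [12, 17], cannot be removed by any update allowed in Definition 1.

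**Example 2** (Conditional quantiles). For $\varphi(u)=\tau-\mathbb 1\{u\le0\}$ with $0<\tau<1$, we have $\lambda=q(0)$. This can be arbitrarily small, so Part 1 of Corollary 1 also holds for quantiles.

**Corollary 2.** *Let $\mathcal M$ be an open model satisfying (A1) and (A3), with $f=1$ throughout. A fully recursive estimator with $\mathcal R(\bar r,P)\le1$ for all $P\in\mathcal M$ exists if and only if $\varphi(u)$ is almost everywhere proportional to $(de^u)^\nu-1$ or to $u+\log d$, for some $d>0$ and $\nu\ne0$. The corresponding targets are*

$$r=d\,\{\mathrm E[Y^\nu\mid\mathcal X=\chi]\}^{1/\nu}\qquad\text{and}\qquad r=d\exp\mathrm E[\log Y\mid\mathcal X=\chi].$$

Kolmogorov [8] and Nagumo [13] characterized the quasi-arithmetic means through an exact updating property, and the homogeneous ones are the power means. Corollary 2 is a statistical counterpart, in which exact updating is replaced by the absence of asymptotic loss.

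## 4. Conclusion

Within the class of Definition 1, the second number stored by the estimator of [21] cannot be removed. Without prior information its removal costs the convergence rate. With a bound on the minimal MSRE it costs an explicit factor, which (3) attains.

These conclusions concern given bandwidths and an upper limit over the sample size. They do not cover rules tuned to a known final sample size, or rules that react to observations outside the window. We leave open the exact loss when finitely many bits may be stored in addition to the estimate.

## A. Proofs

The letter $C$ denotes a finite constant that may change from line to line. We begin with a scalar version of Fabian's theorem [3].

**Lemma 1.** *Let $u_j=(1-\Gamma_j/j)u_{j-1}+(\xi_j+\delta_j)/j$, where $\Gamma_j\to\Gamma>1/2$ and $\sqrt j\,\delta_j\to0$ almost surely. Suppose that the $\xi_j$ are martingale differences with uniformly integrable squares, whose conditional variances tend almost surely to a constant $s^2$. Then $\sqrt j\,u_j\xrightarrow{\mathcal D}\mathcal N(0,s^2/(2\Gamma-1))$.*

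*Proof.* Let $v_0=0$ and $v_j=(1-\Gamma/j)v_{j-1}+\xi_j/j$. Then $\sqrt j\,v_j=\sum_iw_{ij}\xi_i$ with deterministic weights satisfying $\max_i|w_{ij}|\to0$ and $\sum_iw_{ij}^2\to1/(2\Gamma-1)$. The martingale central limit theorem gives the stated limit for $\sqrt j\,v_j$. Also $\mathrm E|v_j|=O(j^{-1/2})$.

The difference $d_j=u_j-v_j$ satisfies $d_j=(1-\Gamma_j/j)d_{j-1}+\{(\Gamma-\Gamma_j)v_{j-1}+\delta_j\}/j$. Fix $\Gamma'\in(1/2,\Gamma)$. For every $\epsilon>0$, almost surely,

$$\sqrt j\,|d_j|\le o(1)+C\epsilon\,j^{1/2-\Gamma'}\sum_{i\le j}i^{\Gamma'-1}\left(|v_{i-1}|+i^{-1/2}\right).$$

The last term has expectation at most $C\epsilon$. Hence $\sqrt j\,d_j\to0$ in probability. ∎

### A.1. Proof of Proposition 1

We condition on $(\mathcal X_n)$. The limits will not depend on this sequence, so they also hold unconditionally.

Let $k_1<k_2<\cdots$ be the indices with $I_k=1$. The strong law for independent Bernoulli variables gives $\sum_{k\le n}I_k\sim fN_n$, so $N_{k_j}\sim j/f$. The variables $Z_j=r/Y_{k_j}$ are independent, with uniformly integrable fourth powers. By (A2), their moments $m_{l,j}=\mathrm EZ_j^l$ satisfy

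$$m_{2,j}\to\lambda,\qquad m_{1,j}-m_{2,j}=o(j^{-1/2}),\qquad \operatorname{var}(Z_j-Z_j^2)\to\sigma^2 .$$

Since $\hat r_{k_j}/r-1=\sum_{i\le j}(Z_i-Z_i^2)/\sum_{i\le j}Z_i^2$, the first assertion follows from the theorems of Lindeberg and Slutsky.

For the second, put $R_j=\bar r^{\,c}_{k_j}/r$ and $a_j=c/N_{k_j}\sim cf/j$. Abbreviate $R=R_{j-1}$, $a=a_j$ and $W=RZ_j$. Then

$$R_j-R=aR\,\frac{W-W^2}{1+aW^2}\le aR(W-W^2+aW^4),$$

$$\frac1{R_j}-\frac1R=\frac aR\,\frac{W^2-W}{1+aW}\le\frac aR(W^2-W+aW^2).$$

Let $L_j=R_j+1/R_j$, and let $\mathrm E_{j-1}$ denote expectation given the past. For any fixed $R^*$, on $\{R\le R^*\}$,

$$\mathrm E_{j-1}L_j-L_{j-1}\le-a\,m_{2,j}(1+R)(1-R)^2+O(j^{-3/2}).$$

By the Paley–Zygmund inequality, $\Pr(Z_j\ge\lambda/3)\ge\delta>0$ for large $j$. If $R>R^*\ge6/\lambda$, it follows that

$$\mathrm E_{j-1}\frac{W-W^2}{1+aW^2}\le\frac14-\frac{\delta}{2\{a+9/(\lambda R^*)^2\}}.$$

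For large $R^*$ and $j$, this is below $-1-(1+a)m_{2,j}$, and then $\mathrm E_{j-1}L_j-L_{j-1}\le-aR$. Combining the two cases gives, for some $\delta'>0$ and all large $j$,

$$\mathrm E_{j-1}L_j\le L_{j-1}-\delta'a_j\min\{(R_{j-1}-1)^2,1\}+Cj^{-3/2}.$$

Since $L_j\ge0$ and the last term is summable, the Robbins–Siegmund theorem [19] shows that, almost surely, $L_j$ converges and the subtracted terms are summable. As $\sum a_j=\infty$, the limit of $L_j$ is $2$. Thus $R_j\to1$ almost surely.

Now let $T_j=(R_j-R_{j-1})/a_j$. On $\{R\le2\}$ we have $|T_j|\le8(Z_j+Z_j^2)$ and

$$\mathrm E_{j-1}T_j=-R^2m_{2,j}(R-1)+R^2(m_{1,j}-m_{2,j})+O(a_j).$$

By uniform integrability, the conditional variance of $T_j$ tends to $\sigma^2$. Lemma 1 applies to $u_j=R_j-1$, with

$$\Gamma_j=ja_jR_{j-1}^2m_{2,j}\to c\Lambda,\qquad \xi_j=ja_j(T_j-\mathrm E_{j-1}T_j)\mathbb 1\{R_{j-1}\le2\},$$

and $s^2=c^2f^2\sigma^2=(c\Lambda)^2V$. This proves the second assertion. ∎

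### A.2. Proof of Theorem 1

We extract from the rule a limiting stepsize $\gamma(\cdot)$ that does not depend on $P$. We then bound the risk below by the variance of a linear recursion with that stepsize. Lemmas 2–5 are proved in Sections A.2.1–A.2.4.

*Step 1: Rescaling.* Put $e_n=\log(\bar r_n/r)$ and $\psi_n(u,\zeta)=\log\Phi_n(1,e^u,\zeta)$, where $\zeta=(x,\omega)$. By equivariance, $(e_n)$ has the law of the Markov chain

$$e_n=e_{n-1}+I_n\psi_n(U_n-e_{n-1},\zeta_n). \tag{4}$$

Here all the $I_n,U_n,\zeta_n$ are independent, $I_n$ is Bernoulli with mean $fF_n$, and $U_n$ has density $q$. The law of $\zeta_n$ is the product of $\mu\{\cdot\mid B(\chi,h_n)\}$ and the uniform law, so it does not depend on $P$. Replacing $\bar r_n/r-1$ by $e_n$ changes neither the risk nor the tightness hypothesis.

Call a triple $(f,q,e_0)$ *stable* if $\sqrt{N_n}\,e_n$ is tight. Each $P\in\mathcal M$ gives a stable triple. By openness, so do $(f,q,e_0+\eta)$ and $(f,q+\eta\beta,e_0)$ for small $|\eta|$, whenever $\beta$ belongs to

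$$\mathcal B=\left\{\beta\in C_c^\infty(\mathbb R):\int\beta=\int\beta\varphi=0\right\}.$$

Only these triples are used below. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$, and $L_0^2(q)$ for the subspace of centered functions. This subspace contains $\varphi$ and the score $\ell=-q'/q$.

Let $m\to\infty$ be an integer scale, and set

$$t_k=N_k/m,\qquad x_k=\sqrt m\,e_k,\qquad y_k(u)=\sqrt m\,\psi_k(u,\zeta_k).$$

For $s>0$, let $k(s)$ be the index with $t_{k-1}<s\le t_k$. Thus $s\le t_{k(s)}\le s+1/m$. For a stable triple and $a>0$, the variables $x_k$ with $k\ge k(a)$ are tight uniformly in $k$ and $m$. For $b\in L_0^2(q)$, let

$$S_{k,l}(b)=m^{-1/2}\sum_{k<j\le l}I_jb(U_j),\qquad\text{so that}\qquad \mathrm ES_{k,l}(b)^2=f\|b\|^2(t_l-t_k). \tag{5}$$

Given $t>0$, write $n=k(t)$. Let $H$ be a bounded $C^2$ function with bounded first and second derivatives. For $k\le n$, let $G_k(x)$ be the expectation of $H(x_n)$ when the chain is started from $x_k=x$. Define

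$$z_k=\mathrm EG_k'(x_k),\qquad D_k=G_k\{x_{k-1}+y_k(U_k-e_{k-1})\}-G_k(x_{k-1}).$$

**Lemma 2.** *The functions $G_k$ are $C^2$, and $G_k',G_k''$ are bounded uniformly in $k\le n$ and $m$. Moreover,*

$$z_k=\mathrm EH'(x_n)-\mathrm E[H(x_n)S_{k,n}(\ell)], \tag{6}$$

$$\left|G_k(x+y)-\mathrm E[H(x_n+y)\mid x_k=x]\right|\le\|H\|_\infty\|\ell\|\,|y|\sqrt{t_n-t_k}, \tag{7}$$

$$\sum_{k=1}^nfF_k\,\mathrm ED_k^2\le2\|H\|_\infty^2. \tag{8}$$

*Step 2: The limiting update.* Stability bounds the small jumps and makes the large ones rare.

**Lemma 3.** *Fix a stable triple and $0<a<T$. For each $A>0$ there is $C_A<\infty$ such that, for every $B>0$,*

$$\limsup_m\sum_{k=k(a)}^{k(T)}F_k\int_{-B}^B\mathrm E\left[y_k(u)^2\mathbb 1\{|y_k(u)|\le A\}\right]q(u)\,du\le C_A, \tag{9}$$

$$\lim_m\frac1m\sum_{k=k(a)}^{k(T)}F_k\int_{-B}^B\Pr\{|y_k(u)|>1\}\,q(u)\,du=0. \tag{10}$$

Define

$$\bar y_k(u)=\mathrm E\left[y_k(u)\mathbb 1\{|y_k(u)|\le1\}\right],\qquad \Psi_m(s,u)=\sqrt m\,\bar y_{k(s)}(u).$$

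These functions do not depend on $P$. By (9), applied to any one stable triple, $(\Psi_m)$ is bounded in $L^2([a,T]\times[-B,B])$ for all $a,T,B$. A diagonal argument gives a subsequence that converges weakly on every such rectangle to a function $\Psi$. From now on, $m$ runs through this subsequence.

For every stable triple, weak lower semicontinuity and (9) give $\int_a^T\|\Psi(s,\cdot)\|^2ds<\infty$, because $C_1$ does not depend on $B$. We may therefore define, for $s,t>0$,

$$\alpha(s)=f\langle\Psi(s,\cdot),\ell\rangle,\qquad \Pi(s,t)=\exp\left(-\int_s^t\alpha\right).$$

**Lemma 4.** *For a stable triple, $0<a<a'\le t$ and $b\in L_0^2(q)$,*

$$z_{k(a)}=\Pi(a,t)\,\mathrm EH'(x_n)+o(1), \tag{11}$$

$$\mathrm E\left[H(x_n)S_{k(a),k(a')}(b)\right]=f\,\mathrm EH'(x_n)\int_a^{a'}\Pi(s,t)\langle\Psi(s,\cdot),b\rangle\,ds+o(1). \tag{12}$$

**Lemma 5.** *There are $\gamma_0,\gamma\in L^2_{\rm loc}(0,\infty)$ such that $\Psi(s,u)=\gamma_0(s)+\gamma(s)\varphi(u)$ almost everywhere. Moreover, $\int_a^1\gamma\to+\infty$ as $a\downarrow0$.*

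In particular, under every $P\in\mathcal M$ we have $\alpha=\Lambda\gamma$ and $\langle\Psi(s,\cdot),\varphi\rangle=\sigma^2\gamma(s)$.

*Step 3: A variance bound.* Fix $P\in\mathcal M$ and put

$$v(t)=\Lambda^2\int_0^t\Pi(s,t)^2\gamma(s)^2\,ds .$$

Let $w=\sum_iw_i\mathbb 1_{(a_i,a_{i+1}]}$ be a step function, with $0<a_1<a_2<\dots\le t$, and let $S=\sum_iw_iS_{k(a_i),k(a_{i+1})}(\varphi)$. By (5) and (12),

$$\mathrm ES^2\to f\sigma^2\int w^2,\qquad \mathrm E[H(x_n)S]=f\sigma^2\,\mathrm EH'(x_n)\int_0^t\Pi(s,t)\gamma(s)w(s)\,ds+o(1).$$

As in the Cramér–Rao argument, apply the Cauchy–Schwarz inequality and optimize over $w$. For increasing $H$, this gives

$$\left\{\liminf_m\mathrm EH'(x_n)\right\}^2\,\frac{V\,v(t)}f\le\limsup_m\mathrm EH(x_n)^2 .$$

Take $H(x)=A\arctan(\sqrt{ft}\,x/A)$, and set

$$\epsilon_A=\sup_j\mathrm E\frac{fN_je_j^2}{A^2+fN_je_j^2}.$$

Stability implies $\epsilon_A\to0$ as $A\to\infty$. Since $ftx_n^2\le fN_ne_n^2$, we obtain, for every $t>0$,

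$$(1-\epsilon_A)^2\,V\,t\,v(t)\le\limsup_j\mathrm E\min\{fN_je_j^2,3A^2\}.$$

Thus $v^*=\sup_{t>0}tv(t)$ is finite, and letting $A\to\infty$ gives $v^*\le\mathcal R(\bar r,P)$.

On the other hand, Lemma 5 gives $\int_a^t\Lambda\gamma(s)\Pi(s,t)\,ds=1-\Pi(a,t)\to1$ as $a\downarrow0$. By the Cauchy–Schwarz inequality,

$$1\le tv(t)\le v^*\qquad\text{for all }t>0. \tag{13}$$

*Step 4: Averaging over logarithmic time.* The function $v$ is locally absolutely continuous, with $v'=\Lambda^2\gamma^2-2\Lambda\gamma v$. By (13), almost everywhere,

$$(\log v)'(t)\ge\frac{\Lambda^2t\gamma(t)^2}{v^*}-2\Lambda\gamma(t).$$

Let $c_T=(\log T)^{-1}\int_1^T\gamma$. The Cauchy–Schwarz inequality gives $\int_1^Tt\gamma(t)^2dt\ge c_T^2\log T$, and (13) gives $\log v(T)/\log T\to-1$. Integrating over $[1,T]$, we find

$$\frac{\Lambda^2c_T^2}{v^*}\le2\Lambda c_T-1+o(1)\qquad(T\to\infty).$$

Hence $c_T$ stays bounded as $T\to\infty$. The constant $c=\limsup_Tc_T$ depends only on $\gamma$, and so not on $P$. It satisfies $\Lambda^2c^2/v^*\le2\Lambda c-1$. This forces $c>0$, then $2\Lambda c>1$, and finally

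$$\mathcal R(\bar r,P)\ge v^*\ge\frac{(c\Lambda)^2}{2c\Lambda-1}.$$

The last assertion of the theorem follows from Proposition 1. ∎

#### A.2.1. Proof of Lemma 2

Start the chain from $x_k=x$ and condition on $(I_j,\zeta_j)_{k<j\le n}$. Let $J$ be the number of these indices with $I_j=1$. By induction in (4), $x_n-x$ is a measurable function $\Delta$ of the corresponding $J$ variables $U_j-x/\sqrt m$, and $\Delta$ does not depend on $x$. The conditional expectation of $H(x_n)$ is therefore

$$\int_{\mathbb R^J}H\{x+\Delta(u)\}\,Q_x(u)\,du,\qquad Q_x(u)=\prod_{i=1}^Jq(u_i+x/\sqrt m).$$

Since $q,q',q''$ are integrable, $x\mapsto Q_x$ is $C^2$ with values in $L^1(\mathbb R^J)$. Its derivative is $-m^{-1/2}Q_x\sum_i\ell(u_i+x/\sqrt m)$, and

$$\|\partial_xQ_x\|_{L^1}\le\|\ell\|\sqrt{J/m},\qquad \|\partial_x^2Q_x\|_{L^1}\le\left(\|q''\|_{L^1}+\sqrt2\,\|\ell\|^2\right)J/m .$$

The second bound uses the fact that $\sum_{i\ne j}\ell(U_i)\ell(U_j)$, over $J$ independent variables, has second moment $2J(J-1)\|\ell\|^4$. As $\mathrm EJ\le m(t_n-t_k)$, differentiation gives the derivative bounds and (6). Comparing $Q_{x+y}$ with $Q_x$ in $L^1$ gives (7).

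The sequence $G_k(x_k)$ is a martingale bounded by $\|H\|_\infty$, and $G_k(x_k)=G_k(x_{k-1})+I_kD_k$. Its $k$th increment thus has second moment at least $fF_k(1-fF_k)\mathrm ED_k^2$. Summing and using $fF_k\le1/2$ proves (8). ∎

#### A.2.2. Proof of Lemma 3

Take $H=\arctan$. Choose $A_0$ such that $\Pr(|x_j|>A_0)\le1/8$ for all $m$ and $j\ge k(a)$. Put $\delta=1/[4\{1+(A+A_0)^2\}]$, and choose $\epsilon>0$ with $\|H\|_\infty\|\ell\|\sqrt{2\epsilon}\le\delta$. It suffices to prove (9) on each interval $[s,t]\subset[a,T]$ of length at most $\epsilon$.

Let $k(s)\le k\le n=k(t)$. Call $x$ *good for $k$* if $\Pr(|x_n|\le A_0\mid x_k=x)\ge1/2$. For such $x$ and $|y|\le A$, monotonicity of $H$ gives

$$\left|\mathrm E[H(x_n+y)-H(x_n)\mid x_k=x]\right|\ge2\delta|y|.$$

By (7), $|G_k(x+y)-G_k(x)|\ge\delta|y|$ for large $m$.

By Markov's inequality, $x_k$ is good for $k$ with probability at least $3/4$. Also $\Pr(x_{k-1}\ne x_k)\le F_k\to0$, and $e_{k-1}\to0$ in probability. Hence, for large $m$ and all these $k$, there is probability at least $1/2$ that $x_{k-1}$ is good for $k$ and $q(\cdot+e_{k-1})\ge q/2$ on $[-B,B]$. Given the past, $U_k-e_{k-1}$ has density $q(\cdot+e_{k-1})$. Therefore

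$$\mathrm ED_k^2\ge\frac{\delta^2}4\int_{-B}^B\mathrm E\left[y_k(u)^2\mathbb 1\{|y_k(u)|\le A\}\right]q(u)\,du .$$

Now (8) gives (9), with a constant that does not depend on $B$.

For (10), cover the indices from $k(a)$ to $k(T)$ by $O(m)$ consecutive blocks $(i,j]$ with $1\le N_j-N_i\le3/2$, starting at $i=k(a)-1$. The event that $k$ is the only index of its block with $I_k=1$ has probability at least $e^{-3}fF_k$. On that event, $x_j-x_i=y_k(U_k-e_i)$. These events are disjoint, so for large $m$,

$$\frac{e^{-3}f}4\sum_{i<k\le j}F_k\int_{-B}^B\Pr\{|y_k(u)|>A\}\,q(u)\,du\le\Pr(|x_j-x_i|>A).$$

By stability, the right side tends to $0$ as $A\to\infty$, uniformly over the blocks and large $m$. Thus the jumps larger than $A$ make an arbitrarily small contribution to (10). By (9), those of size in $(1,A]$ contribute $O(1/m)$. ∎

#### A.2.3. Proof of Lemma 4

By (5) and (6), the $z_k$ are bounded and

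$$|z_k-z_l|\le C|t_k-t_l|^{1/2}. \tag{14}$$

Every subsequence therefore has a further subsequence along which $z_{k(s)}$ converges uniformly on $(0,t]$ to a continuous function $z(s)$. Note that $z(t)=\lim\mathrm EH'(x_n)$. We claim that, along it,

$$\mathrm E\left[H(x_n)S_{k(a),k(a')}(b)\right]\to f\int_a^{a'}z(s)\langle\Psi(s,\cdot),b\rangle\,ds. \tag{15}$$

Both sides are bounded linear functionals of $b\in L_0^2(q)$, uniformly in $m$. So we may assume that $b$ is continuous and supported in $[-B+1,B-1]$. All sums below run over $k(a)<k\le k(a')$.

Since $b(U_k)$ is centered and independent of the past, the left side of (15) equals

$$m^{-1/2}\sum_kfF_k\,\mathrm E[D_kb(U_k)].$$

Let $E_k=\{|e_{k-1}|\le m^{-1/4}\}$ and $\Omega_k=E_k\cap\{|y_k(U_k-e_{k-1})|\le1\}$. Stability gives $\Pr(E_k^c)\to0$ uniformly in $k$, and

$$\mathrm E\left[b(U_k)^2\mathbb 1_{\Omega_k^c}\right]\le C\Pr(E_k^c)+C\int_{-B}^B\Pr\{|y_k(u)|>1\}\,q(u)\,du .$$

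By (8) and (10), the events $\Omega_k^c$ contribute at most

$$\left(\sum_kfF_k\,\mathrm ED_k^2\right)^{1/2}\left(\frac1m\sum_kF_k\,\mathrm E\left[b(U_k)^2\mathbb 1_{\Omega_k^c}\right]\right)^{1/2}\to0 .$$

On $\Omega_k$, Lemma 2 gives $D_k=G_k'(x_{k-1})y+O(y^2)$, where $y=y_k(U_k-e_{k-1})$. By (9), the remainders contribute $O(m^{-1/2})$. What is left is

$$m^{-1/2}\sum_kfF_k\,\mathrm E\left[G_k'(x_{k-1})\mathbb 1_{E_k}\int_{-B}^B\bar y_k(u)\,(bq)(u+e_{k-1})\,du\right].$$

The local $L^2$ bound on $\Psi_m$ gives $m^{-1/2}\sum_kF_k\int_{-B}^B|\bar y_k|=O(1)$. Since $bq$ is uniformly continuous, we may replace $(bq)(u+e_{k-1})$ by $(bq)(u)$ at a cost $o(1)$. Further, $\mathrm E[G_k'(x_{k-1})\mathbb 1_{E_k}]=z_k+o(1)$ uniformly in $k$, because $\Pr(x_k\ne x_{k-1})\le F_k$. The expression thus equals

$$f\int_a^{a'}z_{k(s)}\langle\Psi_m(s,\cdot),b\rangle\,ds+o(1),$$

and weak convergence proves (15).

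Take $b=\ell$ and $a'=t$. Then (6) and (15) give $z(a)=z(t)-\int_a^tz\alpha$ for all $a\in(0,t)$. The unique solution is $z(a)=z(t)\Pi(a,t)$. This proves (11) and (12) along the further subsequence, and hence along the whole sequence. ∎

#### A.2.4. Proof of Lemma 5

The conclusion is a limiting form of Osband's principle for estimating functions (see [6]). To avoid any uniformity assumption we integrate over a perturbation parameter, in the spirit of the classical treatment of superefficiency [1].

Fix $P\in\mathcal M$, $\beta\in\mathcal B$ and $H=\arctan$. Choose $\eta_0>0$ so that, for $|\eta|\le\eta_0$, the density $q_\eta=q+\eta\beta$ is at least $q/2$ and comes from $\mathcal M$. A subscript $\eta$ refers to the stable triple $(f,q_\eta,e_0)$. The score $b_\eta=\beta/q_\eta$ has bounded norm in $L_0^2(q_\eta)$, and

$$\frac d{d\eta}\mathrm E_\eta H(x_n)=\sqrt m\;\mathrm E_\eta[H(x_n)S_{0,n}(b_\eta)].$$

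As $H$ is bounded, the integral of $\mathrm E_\eta[H(x_n)S_{0,n}(b_\eta)]$ over any interval $\mathcal J\subset[-\eta_0,\eta_0]$ tends to $0$. By (5), the part $S_{0,k(a)}$ contributes at most $C\sqrt{a+1/m}$ to the integrand. Put

$$\Psi^\beta(s)=\int\Psi(s,u)\beta(u)\,du,\qquad L_{a,t}(\eta)=f\int_a^t\Pi_\eta(s,t)\Psi^\beta(s)\,ds .$$

The function $L_{a,t}$ is continuous, because $\alpha_\eta(s)=\alpha(s)-\eta f\int\Psi(s,u)\beta'(u)\,du$. By (12) and dominated convergence,

$$\limsup_m\left|\int_{\mathcal J}L_{a,t}(\eta)\,\mathrm E_\eta H'(x_n)\,d\eta\right|\le C\sqrt a\,|\mathcal J|,$$

with $C$ independent of $a$, $t$ and $\mathcal J$.

Stability gives $d_t(\eta):=\liminf_m\mathrm E_\eta H'(x_n)>0$. Apply Fatou's lemma on intervals where $L_{a,t}$ has constant sign, and then Lebesgue's differentiation theorem. This yields

$$|L_{a,t}(\eta)|\,d_t(\eta)\le C\sqrt a\qquad\text{for almost every }\eta .$$

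Choose one $\eta$ for which this holds for all rational $0<a<t$. Since $\Pi_\eta(s,t)=\Pi_\eta(s,1)\Pi_\eta(1,t)$, for each rational $t$ we get

$$\int_a^t\Pi_\eta(s,1)\Psi^\beta(s)\,ds\to0\qquad\text{as }a\downarrow0\text{ through the rationals}.$$

Subtracting these limits for two values of $t$ shows that the integral vanishes over every interval with positive rational endpoints. Hence $\Psi^\beta=0$ almost everywhere, for every $\beta\in\mathcal B$.

Since $\lambda>0$, $\varphi$ is not almost everywhere constant. We can thus choose $\beta_0,\beta_1\in C_c^\infty$ with $\int\beta_0=\int\beta_1\varphi=1$ and $\int\beta_0\varphi=\int\beta_1=0$. Set $\gamma_0=\Psi^{\beta_0}$ and $\gamma=\Psi^{\beta_1}$. For any $\beta\in C_c^\infty$, the function $\beta-(\int\beta)\beta_0-(\int\beta\varphi)\beta_1$ lies in $\mathcal B$. Consequently

$$\int\{\Psi(s,u)-\gamma_0(s)-\gamma(s)\varphi(u)\}\beta(u)\,du=0\qquad\text{for almost every }s,$$

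which proves the first assertion.

For the second, take $t=1$ and the stable triples $(f,q,e_0+\eta)$, with $\eta$ in a small interval $\mathcal J$. They share the same $G_0$ and the same $\Pi$. Since $z_0=G_0'\{\sqrt m(e_0+\eta)\}$ and $G_0$ is bounded, $\int_{\mathcal J}z_0\,d\eta\to0$. By (14), (11), dominated convergence and Fatou's lemma,

$$\Pi(a,1)\int_{\mathcal J}\liminf_m\mathrm E_\eta H'(x_n)\,d\eta\le C\sqrt a ,$$

where $\mathrm E_\eta$ now refers to the start $e_0+\eta$. The integral is positive and does not depend on $a$. Hence $\Pi(a,1)=\exp(-\Lambda\int_a^1\gamma)\to0$ as $a\downarrow0$. ∎

### A.3. Proof of Corollary 1

By (2), $\lambda$ is invariant under translations of $p$ and continuous along $p+\eta\beta$. So $\{1\}\times\mathcal P$ and $\mathcal M(\rho,f_0)$ are open. A normal density $p$ with variance $s^2$ belongs to $\mathcal P$ and has $\lambda=e^{-s^2}$. Thus $\lambda$ ranges over all of $(0,1)$. No finite $c$ satisfies $2c\lambda>1$ on this range, and Theorem 1 gives Part 1.

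On $\mathcal M(\rho,f_0)$, $\Lambda$ ranges over $(1/\kappa,1)$. If the supremum of the risk is finite, Theorem 1 applies and gives

$$\frac1{\mathcal R(\bar r,P)}\le1-\left(1-\frac1{c\Lambda}\right)^2 .$$

Moreover,

$$\sup_{1/\kappa<\Lambda<1}\left|1-\frac1{c\Lambda}\right|=\max\left\{\left|1-\frac1c\right|,\left|1-\frac\kappa c\right|\right\}\ge\frac{\kappa-1}{\kappa+1},$$

with equality at $c=(1+\kappa)/2$. This proves the lower bound in Part 2. That value of $c$ satisfies $2c\Lambda>1$ throughout the model, so Proposition 1 shows that (3) attains the bound. ∎

### A.4. Proof of Corollary 2

Suppose that $\mathcal R\le1$ on $\mathcal M$. Theorem 1 forces $c\lambda=1$, so $\lambda$ is constant on $\mathcal M$. For $\beta\in\mathcal B$, replacing $q$ by $q+\eta\beta$ changes $\lambda$ by $-\eta\int\varphi\beta'$. Hence the distributional derivative $\varphi'$ vanishes on $\mathcal B$. It follows that $\varphi'=a+\nu\varphi$ for some constants $a$ and $\nu$.

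Thus $\varphi$ agrees almost everywhere with an affine function of $e^{\nu u}$, or of $u$ if $\nu=0$. It is nonconstant and has mean zero under $q$, so it changes sign. It therefore has one of the stated forms.

Conversely, let $\varphi(u)=A\{(de^u)^\nu-1\}$, so that $\lambda=A\nu$. The rule

$$\bar r_n^{\,\nu}=\bar r_{n-1}^{\,\nu}+\frac{I_n}{1+N_n}\left\{(dY_n)^\nu-\bar r_{n-1}^{\,\nu}\right\},$$

in which $\nu$ is an exponent, is fully recursive. Condition on the covariates as in Section A.1. Lemma 1 applies to $u_j=(\bar r_{k_j}/r)^\nu-1$, with $\Gamma=1$ and $s^2=\sigma^2/A^2$. By the delta method, $\sqrt{N_n}(\bar r_n/r-1)$ has a centered normal limit with variance $\sigma^2/(A\nu)^2=V$. Hence $\mathcal R=1$. For $\varphi(u)=A(u+\log d)$, the same argument applies with logarithms in place of powers. ∎
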